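\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rl}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{On the descent property of monotone differential systems:\\
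an exact three-point criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a maximally monotone operator on a real Hilbert space. We determine exactly when the solutions of $\dot z+Tz\ni c$ have speed at most $C\norm{z(0)-\xi}/t$, with one constant $C$ for all $c$ and all equilibria $\xi\in T^{-1}c$, as they do for the steepest descent of a convex function. This happens if and only if a Cauchy--Schwarz inequality for the circulation of $T$ around triangles holds with a constant smaller than one. With the same uniformity in $(\xi,c)$, this condition is also equivalent to maximal $\LL^r$-regularity for one, or for all, $r\in(1,\infty)$, and to a descent property: $T-c$ is the derivative of a non-negative function up to a relative error smaller than one. These equivalences extend the resolvent characterization of analytic contraction semigroups, and de Simon's theorem, to nonlinear operators. We further characterize the averaged maps whose iterates have residual $\OO(1/n)$ uniformly under translations. The criterion is strictly weaker than angle-boundedness. A three-point form of the Lagrangian identity shows that it holds for the Arrow--Hurwicz system whenever the increments of the constraint are bounded by a multiple of the increments of the subgradients.
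\end{abstract}

\noindent\textbf{AMS classification:} 47H05; 47H20; 34G25; 37N40; 90C25

\section{Introduction}\label{sec1}
Let $H$ be a real Hilbert space and let $T:H\rightrightarrows H$ be a maximally monotone operator with graph $G$. Given $(\xi,c)\in G$, consider the differential inclusion
\begin{equation}\tag{E}\label{E}
	\dot z+Tz\ni c+h,
\end{equation}
of which $\xi$ is an equilibrium when the perturbation $h$ vanishes.

Two instances guide our study. The first is the continuous steepest descent method, where $T=\partial\varphi$ for a proper convex lower semi-continuous function $\varphi$. The second comes from the problem
\begin{equation}\tag{P}\label{P}
	\inf\,\{f(x)\mid Ax=b\}
\end{equation}
and its Lagrangian $L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}$. Here $X,Y$ are real Hilbert spaces, $f:X\to\rl\cup\{+\infty\}$ is proper, convex and lower semi-continuous, $A:X\to Y$ is bounded and linear, and $b\in Y$. On $H=X\times Y$, the maximally monotone operator
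\begin{equation}\label{TAH}
	T(x,\lambda)=(\partial f(x)+A^*\lambda,\ b-Ax)
\end{equation}
generates the Arrow--Hurwicz differential system \cite{AHU}
\begin{equation}\tag{AH}\label{AH}
	\dot x+\partial f(x)+A^*\lambda\ni0,\qquad\dot\lambda+b-Ax=0 .
\end{equation}
For this operator, varying $c$ in \eqref{E} amounts to varying $b$ and adding a linear term to $f$.

When a minimizer exists, steepest descent slows down at the rate $1/t$. By contrast, \eqref{AH} may rotate forever. Niederl\"ander \cite{N} recovered part of the behavior of steepest descent for \eqref{AH} when $f$ is $\alpha$-strongly convex, $\nabla f$ is Lipschitz continuous on bounded sets, and a saddle point exists. In place of the descent property he uses the `Lagrangian identity'
\begin{equation}\label{lagid}
	\ddt L(x,\lambda)=\norm{\dot\lambda}^2-\norm{\dot x}^2 .
\end{equation}
In effect, $\norm{Tz}^2/\alpha-L(z)$ decreases at least at the rate $\norm{\dot z}^2$ along $z=(x,\lambda)$, and this leads to $\norm{\dot z(t)}=o(1/\sqrt t)$.

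Two questions arise. Which monotone systems obey the $1/t$ estimate of steepest descent? And does such an estimate always come with a hidden descent property? We answer both questions for estimates that are uniform in $(\xi,c)$.

\subsection{Preliminary facts}
We use the following results of Br\'ezis \cite[Chapter III]{B73}. For $h\in\LL^1(0,t_1;H)$ and an initial point in $\overline{\dom T}$, the inclusion \eqref{E} has a unique weak solution. If $z,y$ are weak solutions with perturbations $h,k$, then
\begin{equation}\label{contr}
	\norm{z(t)-y(t)}\leq\norm{z(0)-y(0)}+\int_0^t\norm{h-k} .
\end{equation}
An absolutely continuous function is a weak solution if and only if it satisfies \eqref{E} almost everywhere; we then call it a strong solution. If $z(0)\in\dom T$ and $h$ is a step function, then $z$ is Lipschitz continuous and stays in $\dom T$. If moreover $h=0$, then the right derivative, again written $\dot z$, exists and satisfies \eqref{E} everywhere, and $\norm{\dot z}$ is non-increasing. We also use Minty's theorem \cite{M}: the resolvents of $T$ are everywhere defined and non-expansive.

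For linear $T$, the answer to the first question is classical. The $1/t$ estimate means that the semigroup is bounded analytic, and it is equivalent to $\sup_{\omega\in\rl\setminus\{0\}}\norm{\omega(\ii\omega+T)^{-1}}<\infty$; see \cite[Section II.4]{EN}. By de Simon's theorem \cite{dS} and its converse (see Dore \cite{D}), it is also equivalent to maximal $\LL^r$-regularity. The resolvent criterion for powers of a linear operator is due to Nagy and Zem\'anek \cite{NZ} and Lyubich \cite{Ly}.

For nonlinear $T$, the published results known to us are sufficient conditions. Br\'ezis \cite{B71} proved the $1/t$ estimate and maximal $\LL^2$-regularity for subdifferentials; see also Arendt and Hauer \cite{AH19}. Regularizing effects are known for holomorphic semigroups (K\=omura \cite{Ko}) and for homogeneous operators (B\'enilan and Crandall \cite{BC}). The usual nonlinear substitute for a sector condition is \emph{angle-boundedness} \cite{BB,BH}: for some $a\geq0$,
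\begin{equation}\label{angle}
	\ip{p_0-p_2}{z_2-z_1}\leq a\ip{p_0-p_1}{z_0-z_1},
	\quad\forall (z_0,p_0),(z_1,p_1),(z_2,p_2)\in G .
\end{equation}
Subdifferentials satisfy \eqref{angle} with $a=1$. We understand that the $1/t$ estimate for angle-bounded operators goes back to Baillon; cf.\ Haraux \cite{H}. However, \eqref{angle} corresponds to a condition on the numerical range rather than on the resolvent. It fails for \eqref{TAH} whenever $f$ is differentiable and $A\neq0$ (Remark \ref{rm:notangle}).

The absence of a nonlinear resolvent on the imaginary axis was recently stressed by Cavalcanti et al.\ \cite{CDM}, who work with the real resolvent instead. For saddle point dynamics, Holding and Lestas \cite{HL} describe the limiting oscillations in finite dimensions, and Apidopoulos et al.\ \cite{AMPV} obtain non-ergodic rates by preconditioning.

\subsection{Presentation of the results}
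By a \emph{triple} we mean three points $(z_j,p_j)\in G$, indexed by $j\in\mathbb Z/3\mathbb Z$. The \emph{rotation index} $\kappa(T)$ is the least $\kappa\geq0$ such that every triple satisfies
\begin{equation}\label{kappa}
	\sqrt3\,\Big|\sum_j\ip{p_j}{z_{j+1}-z_{j-1}}\Big|
	\leq\kappa\Big(\sum_j\norm{z_{j+1}-z_j}^2\Big)^{1/2}
	\Big(\sum_j\norm{p_{j+1}-p_j}^2\Big)^{1/2}.
\end{equation}
The sum on the left is twice the trapezoidal value of the circulation of $T$ around the triangle $z_0z_1z_2$. One always has $\kappa(T)\leq1$, with equality for the generator of the planar rotations.

By a \emph{path} we mean a pair $(z,p)$ of functions on a compact interval such that $z$ is Lipschitz continuous with values in $\dom T$, $p\in\LL^\infty$, and $p(t)\in Tz(t)$ almost everywhere. We write $|\cdot|$ for Lebesgue measure.

\begin{theorem}\label{main}
Let $T$ be maximally monotone on a real Hilbert space. The following assertions are equivalent. Each of (ii)--(vi) is required for all $(\xi,c)\in G$, with constants independent of $(\xi,c)$ and of the time interval.
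\begin{enumerate}[(i)]
	\item $\kappa(T)<1$.
	\item There is $C$ such that every solution of \eqref{E} with $h=0$ and $z(0)\in\dom T$ satisfies
	\[
		\norm{\dot z(t)}\leq\frac Ct\norm{z(0)-\xi},\quad\forall t>0 .
	\]
	\item There are an integer $n\geq1$ and a constant $C<2$ such that the same solutions satisfy
	\[
		\norm{z((n+1)t)-z(nt)}\leq C\norm{z(0)-\xi},\quad\forall t>0 .
	\]
	\item For some $r\in(1,\infty)$, or equivalently for every such $r$, there is $C$ such that, for all $h\in\LL^r(0,t_1;H)$, the solution of \eqref{E} with $z(0)=\xi$ is strong and
	\[
		\norm{\dot z}_{\LL^r}\leq C\norm h_{\LL^r}.
	\]
	\item There is $C$ such that every strong solution of \eqref{E} with $h\in\LL^1(0,t_1;H)$ satisfies
	\[
		\Lambda\,\big|\{\norm{\dot z}>\Lambda\}\big|\leq C\big(\norm{z(0)-\xi}+\norm h_{\LL^1}\big),
		\quad\forall\Lambda>0 .
	\]
	\item There is $\theta\in[0,1)$ such that to each $(\xi,c)$ there corresponds a function $\Phi:\dom T\to[0,\infty)$ with $\Phi(\xi)=0$ and the following property. Along every path $(z,p)$, the function $\Phi\circ z$ is Lipschitz continuous and
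	\begin{equation}\label{pseudo}
		\Big|\ddt\Phi(z)-\ip{p-c}{\dot z}\Big|\leq\theta\norm{p-c}\norm{\dot z}
		\quad\text{almost everywhere}.
	\end{equation}
\end{enumerate}
If $\kappa(T)\leq\kappa_0<1$, the constants can be chosen to depend only on $\kappa_0$ and, in (iv), on $r$.
\end{theorem}

For $T=\partial\varphi$, assertion (vi) holds with $\theta=0$ and $\Phi=\varphi-\varphi(\xi)-\ip c{\cdot-\xi}$. In general, it gives the descent property
\[
	\ddt\Phi(z(t))+(1-\theta)\norm{\dot z(t)}^2\leq0
\]
along the unperturbed solutions starting in $\dom T$.

The inequality in (iii) always holds with $C=2$. Hence its best constant either equals $2$ for every $n$ or is $\OO(1/n)$, a dichotomy in the spirit of Kato's criterion for analyticity \cite{Ka}. The uniformity in $c$ is part of the theorem: we do not characterize the decay for a single fixed right-hand side.

The same index governs fixed point iterations. Recall that $F:H\to H$ is \emph{averaged} if $F=(1-s)\id+sR$ for some non-expansive $R$ and some $s\in(0,1)$.

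\begin{theorem}\label{ritt}
Let $F:H\to H$ be averaged. Then $\kappa(\id-F)<1$ if and only if there is $C$ such that, for all $c,z_0\in H$ and every fixed point $\xi$ of $F+c$, the iterates $z_{n+1}=Fz_n+c$ satisfy
\[
	\norm{z_{n+1}-z_n}\leq\frac C{n+1}\norm{z_0-\xi},\quad\forall n\geq0 .
\]
\end{theorem}

For general averaged maps, and already for the proximal point method, the worst-case order is $1/\sqrt n$; see Gu and Yang \cite{GY}.

Finally, we show that the Arrow--Hurwicz operator \eqref{TAH} has $\kappa(T)<1$ whenever, for some $K\geq0$,
\begin{equation}\tag{R}\label{R}
	\norm{A(x-x')}\leq K\norm{g-g'}\quad\text{for all }g\in\partial f(x),\ g'\in\partial f(x').
\end{equation}
The resulting constants do not depend on $f$ or $A$ except through $K$, and no smoothness is needed.

\subsection{Organization}
Section \ref{sec2} interprets \eqref{kappa} as a resolvent bound. Section \ref{sec3} derives the regularity estimates from it. In Section \ref{sec4}, we construct $\Phi$, prove the converse implications and complete the proof of Theorem \ref{main}. Section \ref{sec5} treats discrete methods, and Section \ref{sec6} returns to \eqref{AH}.

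\section{Basic properties}\label{sec2}
Let $H_{\mathbb C}$ be the complexification of $H$, with inner product linear in the first argument. Let $\zeta=\ee^{2\pi\ii/3}$. For three vectors $z_j\in H$ with mean $z_*$, put
\[
	[z]=\frac13\sum_j\zeta^{-j}z_j\in H_{\mathbb C},\qquad\text{so that}\qquad
	z_j=z_*+2\re(\zeta^j[z]).
\]
Exchanging the indices $1$ and $2$ conjugates $[z]$. Parseval's identity on $\mathbb Z/3\mathbb Z$ gives
\begin{equation}\label{pars}
\begin{aligned}
	\sum_j\norm{z_{j+1}-z_j}^2&=18\norm{[z]}^2,\\
	\sum_j\ip{p_{j+1}-p_j}{z_{j+1}-z_j}&=18\re\ip{[p]}{[z]},\\
	\sqrt3\sum_j\ip{p_j}{z_{j+1}-z_{j-1}}&=18\im\ip{[p]}{[z]} .
\end{aligned}
\end{equation}
Thus \eqref{kappa} reads $|\im\ip{[p]}{[z]}|\leq\kappa\norm{[p]}\norm{[z]}$. In particular $\kappa(T)\leq1$, and $\kappa(T)$ is unchanged by translations of the graph.

\begin{lemma}\label{lm:res}
Let $\delta\in(0,1]$. Then $\kappa(T)^2\leq1-\delta^2$ if and only if every triple satisfies
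\begin{equation}\label{res}
	\norm{[p]+\ii\omega[z]}\geq\delta|\omega|\norm{[z]},\quad\forall\omega\in\rl .
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{res} says that the polynomial
\[
	\omega\longmapsto\norm{[p]}^2+2\omega\im\ip{[p]}{[z]}+(1-\delta^2)\omega^2\norm{[z]}^2
\]
is non-negative. This holds exactly when $(\im\ip{[p]}{[z]})^2\leq(1-\delta^2)\norm{[p]}^2\norm{[z]}^2$.
\end{proof}

\begin{remark}
For linear $T$, the pairs $([z],[p])$ fill the graph of the complexification of $T$, and \eqref{res} is the classical resolvent bound on the imaginary axis. For any $T$, we have $\kappa(T^{-1})=\kappa(T)$. Hence $T$ has the properties of Theorem \ref{main} if and only if $T^{-1}$ has them.
\end{remark}

\begin{remark}
Summing \eqref{angle} over the cyclic permutations of a triple, once for each orientation, gives
\begin{equation}\label{sector}
	\sqrt3\,|\im\ip{[p]}{[z]}|\leq(1+2a)\re\ip{[p]}{[z]} .
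\end{equation}
Angle-bounded operators therefore have $\kappa(T)<1$. In particular, $\kappa(\partial\varphi)\leq\sqrt3/2$.
\end{remark}

We shall apply \eqref{res} to averages of points of $G$. The next lemma moves an average back to $G$. It combines the transportation formula and the Br\o ndsted--Rockafellar property for enlargements of monotone operators; cf.\ Burachik et al.\ \cite{BSS}.

\begin{lemma}\label{lm:avg}
Let $\mu$ be a probability measure and let $s\mapsto(z(s),p(s))$ be a bounded, strongly measurable function with values in $G$ for $\mu$-almost every $s$. Let $(z_\mu,p_\mu)$ be its mean, and set
\[
	E=\frac12\iint\ip{p(s)-p(s')}{z(s)-z(s')}\dd\mu(s)\dd\mu(s')\geq0 .
\]
For every $\omega>0$, there is $(y,q)\in G$ with $\omega\norm{y-z_\mu}=\norm{q-p_\mu}\leq\sqrt{\omega E}$.
\end{lemma}
\begin{proof}
By Minty's theorem, there is $(y,q)\in G$ with $\omega y+q=\omega z_\mu+p_\mu$. Since $E=\int\ip{p-p_\mu}{z-z_\mu}\dd\mu$, monotonicity gives
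\[
	0\leq\int\ip{p-q}{z-y}\dd\mu=E+\ip{p_\mu-q}{z_\mu-y}=E-\omega\norm{y-z_\mu}^2 .\qedhere
\]
\end{proof}

\section{Regularity estimates}\label{sec3}
Replacing $T$ by $T-c$, we assume in this section that $c=0$.

\subsection{A local estimate}
The following estimate is the main step. We apply \eqref{res} to three weighted time averages of a solution, at every time and every frequency, and then integrate. The error caused by averaging is an exact time derivative, apart from a term containing $h$. Integrating quadratic inequalities in this way is related to the multiplier method of Zames and Falb \cite{ZF}.

\begin{proposition}\label{pr:local}
Suppose that \eqref{res} holds for some $\delta\in(0,1]$. Let $z$ be a Lipschitz solution of $\dot z+Tz\ni h$ on $I=[t_-,t_+]$, with $h\in\LL^\infty(I;H)$. Put $g=\norm{\dot z}+\norm h$ on $I$ and $g=0$ elsewhere. Suppose that the mean of $g$ is at most $\Lambda$ over every bounded interval containing $t_-$ or $t_+$. Then, for all $\varepsilon\in(0,1]$,
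\begin{equation}\label{local}
	\int_I(\norm{\dot z}-\Lambda)_+^2\leq C\varepsilon\Lambda^2|I|+C\varepsilon^{-4}\int_I\norm h^2,
\end{equation}
where $C$ depends only on $\delta$.
\end{proposition}
\begin{proof}
Extend $z$ continuously to $\rl$ by constants, extend $h$ by zero, and put $v=\dot z$ and $p=h-v$. Then $(z,p)\in G$ almost everywhere on $I$.

Let $N\geq1$ be an integer, to be fixed in Step 3 in terms of $\delta$. Constants denoted by $C$ may depend on $N$ and $\delta$. Define
\[
	\phi(s)=\frac1{2\pi N}\Big(1-\frac{|s|}{2\pi N}\Big)_+,\qquad
	\chi(\sigma)=\int\phi(s)\ee^{\ii\sigma s}\dd s=\Big(\frac{\sin\pi N\sigma}{\pi N\sigma}\Big)^2,
\]
and $m(\sigma)=\chi(\sigma-1)$. Note that $\int\phi=1$ and $\int\phi(s)\ee^{-\ii s}\dd s=m(0)=0$. For $\omega>0$ and a function $k$ on $\rl$, set
\begin{align*}
	W_\omega k(t)&=\int\phi(s)\ee^{-\ii s}k(t+s/\omega)\dd s,\\
	\Delta_{s,s'}k(t)&=k(t+s/\omega)-k(t+s'/\omega).
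\end{align*}
Finally, let
\begin{align*}
	E_\omega&=\frac12\iint\phi(s)\phi(s')\ip{\Delta_{s,s'}p}{\Delta_{s,s'}z}\dd s\dd s',\\
	D_\omega&=3\norm{\ii\omega W_\omega z-W_\omega v}^2-\delta^2\norm{\omega W_\omega z}^2
	+3\norm{W_\omega h}^2+432\,\omega E_\omega .
\end{align*}
At time $t$, these quantities involve only the window $J=[t-2\pi N/\omega,\,t+2\pi N/\omega]$.

\medskip\noindent\emph{Step 1: $D_\omega(t)\geq0$ if $J\subset I$.}
Let $(z_j,p_j)$ be the mean of $s\mapsto(z,p)(t+s/\omega)$ under the probability measure
\[
	\mathrm d\mu_j(s)=\phi(s)\big(1+\cos(s-2\pi j/3)\big)\dd s,\qquad j=0,1,2 .
\]
The coefficients of these means are $[z]=W_\omega z(t)/2$ and $[p]=W_\omega p(t)/2$.

The density of $\mu_j$ is at most $2\phi$, and the integrand in $E_\omega(t)$ is non-negative. Hence the number $E$ associated with $\mu_j$ in Lemma \ref{lm:avg} is at most $4E_\omega(t)$. We obtain $(y_j,q_j)\in G$ with
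\[
	\omega\norm{y_j-z_j}=\norm{q_j-p_j}\leq2\sqrt{\omega E_\omega(t)} .
\]
The same bound holds for $\omega\norm{[y]-[z]}$ and $\norm{[q]-[p]}$. Applying \eqref{res} to the triple $(y_j,q_j)$ and multiplying by two gives, at time $t$,
\[
	\delta\norm{\omega W_\omega z}\leq\norm{W_\omega p+\ii\omega W_\omega z}+12\sqrt{\omega E_\omega}.
\]
Insert $p=h-v$ and square. This yields $D_\omega(t)\geq0$.

\medskip\noindent\emph{Step 2: the other windows.}
If $J$ is disjoint from $I$, then $D_\omega(t)=0$. In the remaining case, $J$ contains $t_-$ or $t_+$. Such times $t$ form a set of measure at most $8\pi N/\omega$.

Let $\bar g$ be the mean of $g$ over such a window. The hypothesis, applied to $J$ and to $I$, gives $\bar g\leq\Lambda\min\{1,\omega|I|\}$. Moreover, $\int\phi(s)g(t+s/\omega)\dd s\leq2\bar g$, and the diameter of $z(J)$ is at most $4\pi N\bar g/\omega$. Since $W_\omega$ annihilates constants, it follows that $|D_\omega(t)|\leq C\bar g^2$. Together with Step 1, this shows
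\[
	\int_\rl D_\omega\dd t\geq-C\Lambda^2\min\{1,\omega|I|\}^2/\omega .
\]
Put $\tau=\varepsilon^2|I|$ and $\rho(\omega)=\min\{1,\tau|\omega|\}^{1/2}$. Using $\rho(\omega)\leq(\tau\omega)^{1/2}$, we find
\begin{equation}\label{lower}
	\mathcal D:=\int_0^\infty\Big(\int_\rl D_\omega\dd t\Big)\rho(\omega)\frac{\mathrm d\omega}\omega
	\geq-C\varepsilon\Lambda^2|I| .
\end{equation}
The computations in the next step also show that the outer integral converges absolutely.

\medskip\noindent\emph{Step 3: an upper bound for $\mathcal D$.}
Let $\hat v(\nu)$ and $\hat h(\nu)$ be the unitary Fourier transforms, and write $\sigma=\nu/\omega$. The operator $W_\omega$ has the multiplier $m(\sigma)$. The function $W_\omega z$ has compact support and derivative $W_\omega v$. Hence the transforms of $\ii\omega W_\omega z$ and $\ii\omega W_\omega z-W_\omega v$ are, respectively,
\[
	\frac{m(\sigma)}\sigma\,\hat v\qquad\text{and}\qquad\frac{m(\sigma)(1-\sigma)}\sigma\,\hat v .
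\]
Likewise, $\Delta_{s,s'}z$ has compact support and derivative $\Delta_{s,s'}v$, so that
\[
	\int_\rl\ip{\Delta_{s,s'}v}{\Delta_{s,s'}z}\dd t=0 .
\]
We may therefore replace $p$ by $h$ in $\int E_\omega\dd t$. Since
\[
	\frac12\iint\phi(s)\phi(s')|\ee^{\ii\sigma s}-\ee^{\ii\sigma s'}|^2\dd s\dd s'=1-\chi(\sigma)^2,
\]
Plancherel's theorem gives
\[
	\omega\Big|\int_\rl E_\omega\dd t\Big|\leq
	\int_\rl\frac{1-\chi(\sigma)^2}{|\sigma|}\norm{\hat h}\norm{\hat v}\dd\nu .
\]

We now integrate in $\omega$, using $\sigma$ as the variable for fixed $\nu$. The functions $\norm{\hat v}$ and $\norm{\hat h}$ are even, and
\[
	\min\{1,|\sigma|^{-1/2}\}\,\rho(\nu)\leq\rho(\nu/\sigma)\leq\max\{1,|\sigma|^{-1/2}\}\,\rho(\nu).
\]
With $V=\int\rho(\nu)\norm{\hat v(\nu)}^2\dd\nu$, the first two terms of $D_\omega$ thus contribute at most $(3Q_N-\delta^2P_N)V/2$ to $\mathcal D$, where
\begin{align*}
	P_N&=\int_\rl m(\sigma)^2\min\{1,|\sigma|^{-1/2}\}\frac{\mathrm d\sigma}{|\sigma|^3},\\
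	Q_N&=\int_\rl m(\sigma)^2(1-\sigma)^2\max\{1,|\sigma|^{-1/2}\}\frac{\mathrm d\sigma}{|\sigma|^3}.
\end{align*}

For $|\sigma-1|\leq1/(2N)$ we have $m(\sigma)\geq4/\pi^2$. Hence $NP_N$ is bounded below by a positive absolute constant. For $|\sigma|\leq1/2$ we have $m(\sigma)\leq4\min\{\sigma^2,N^{-2}\}$, so this range contributes $\OO(N^{-3/2})$ to $Q_N$. The range $|\sigma|>1/2$ contributes at most an absolute multiple of $\int\sigma^2\chi(\sigma)^2\dd\sigma=\OO(N^{-3})$. We can thus fix $N=N(\delta)$ such that
\[
	c_0:=(\delta^2P_N-3Q_N)/2>0 .
\]

For the last two terms of $D_\omega$, we use $\rho\leq1$ and the finiteness of
\[
	\int_\rl m(\sigma)^2\frac{\mathrm d\sigma}{|\sigma|}\qquad\text{and}\qquad
	\int_\rl\frac{1-\chi(\sigma)^2}{\sigma^2}\max\{1,|\sigma|^{-1/2}\}\dd\sigma .
\]
The second integral is finite because $1-\chi(\sigma)^2\leq C\min\{1,\sigma^2\}$. By the Cauchy--Schwarz inequality, we arrive at
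\[
	\mathcal D\leq-c_0V+C\norm h_{\LL^2}^2+C\norm h_{\LL^2}V^{1/2}.
\]
Together with \eqref{lower}, this gives
\begin{equation}\label{high}
	V\leq C\varepsilon\Lambda^2|I|+C\norm h_{\LL^2}^2 .
\end{equation}

\medskip\noindent\emph{Step 4: low frequencies.}
Let $v_\tau(t)=(z(t+\tau)-z(t))/\tau$. The multiplier taking $v$ to $v-v_\tau$ has modulus at most $\min\{2,\tau|\nu|\}$. Therefore $\norm{v-v_\tau}_{\LL^2}^2\leq4V$.

For $t\in I$, put $\tau'=\min\{\tau,t_+-t\}$, so that $z(t+\tau)=z(t+\tau')$. Applying \eqref{contr} to $z(\cdot+\tau')$ and $z$ on $[t_-,t]$ yields
\[
	\tau\norm{v_\tau(t)}\leq\norm{z(t_-+\tau')-z(t_-)}+2\int_I\norm h
	\leq\Lambda\tau+2\int_I\norm h .
\]
Hence $(\norm v-\Lambda)_+\leq\norm{v-v_\tau}+2\tau^{-1}\int_I\norm h$ on $I$. Squaring and integrating gives
\[
	\int_I(\norm v-\Lambda)_+^2\leq8V+8\varepsilon^{-4}\int_I\norm h^2 .
\]
Now \eqref{local} follows from \eqref{high}.
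\end{proof}

\subsection{Large exponents}
We sum the local estimate over the level sets of a maximal function, in the manner of Caffarelli and Peral \cite{CP}.

\begin{proposition}\label{pr:large}
If \eqref{res} holds for some $\delta\in(0,1]$, then assertion (iv) of Theorem \ref{main} holds for every $r\in(2,\infty)$, with a constant depending only on $\delta$ and $r$.
\end{proposition}
\begin{proof}
It suffices to treat step functions $h$. The general case then follows from \eqref{contr}, the density of step functions, and the weak compactness of bounded sets in $W^{1,r}(0,t_1;H)$.

We first extend the solution to $\rl$. For $t<0$, put $z=\xi$ and $h=0$. For $t>t_1$, follow the flow of the maximally monotone operator $T+\eta\,\partial\norm{\cdot-\xi}$, where $\eta>0$. As long as $z\neq\xi$, this corresponds to a perturbation of norm $\eta$, and $\norm{z-\xi}$ decreases at least at the rate $\eta$. The solution therefore reaches $\xi$ within the time $\norm{z(t_1)-\xi}/\eta$, after which we put $z=\xi$ and $h=0$.

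The extension adds at most $\eta^{r-1}\norm{z(t_1)-\xi}$ to $\int\norm h^r$, and this tends to zero with $\eta$. We may thus assume that $z$ is a solution on $\rl$ and that $g=\norm{\dot z}+\norm h$ is bounded with compact support.

Let $\mathcal Mg$ be the uncentered Hardy--Littlewood maximal function. The set $O_\Lambda=\{\mathcal Mg>\Lambda\}$ is open and bounded, and $\norm{\dot z}\leq\Lambda$ almost everywhere outside it. At the endpoints of each of its components we have $\mathcal Mg\leq\Lambda$. Hence Proposition \ref{pr:local} applies to the closure of each component. Summing gives
\[
	\int_\rl(\norm{\dot z}-\Lambda)_+^2\leq C\varepsilon\Lambda^2|O_\Lambda|
	+C\varepsilon^{-4}\int_{O_\Lambda}\norm h^2 .
\]
Multiply by $\Lambda^{r-3}$ and integrate over $\Lambda>0$. Since $r>2$, we obtain
\[
	\int\norm{\dot z}^r\leq C\varepsilon\int(\mathcal Mg)^r
	+C\varepsilon^{-4}\int\norm h^2(\mathcal Mg)^{r-2},
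\]
where $C$ now also depends on $r$.

There is nothing to prove if $\norm{\dot z}_{\LL^r}\leq\norm h_{\LL^r}$. Otherwise the maximal theorem gives $\norm{\mathcal Mg}_{\LL^r}\leq C\norm{\dot z}_{\LL^r}$. By H\"older's inequality,
\[
	\norm{\dot z}_{\LL^r}^r\leq C\varepsilon\norm{\dot z}_{\LL^r}^r
	+C\varepsilon^{-4}\norm h_{\LL^r}^2\norm{\dot z}_{\LL^r}^{r-2}.
\]
All norms are finite, so choosing $\varepsilon$ with $C\varepsilon\leq1/2$ completes the proof.
\end{proof}

\subsection{Small exponents and the weak type estimate}
For a linear equation, one would now split $h$ by the Calder\'on--Zygmund decomposition. We use instead a second solution, which pursues the given one with a force of bounded size and coincides with it outside a small set.

\begin{proposition}\label{pr:small}
Suppose that assertion (iv) of Theorem \ref{main} holds for some $r\in(1,\infty)$ with constant $C_r$. Then (v) holds, and (iv) holds for every exponent $s\in(1,r)$. The constants depend only on $C_r$ and the exponents.
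\end{proposition}
\begin{proof}
Let $z$ be a strong solution with perturbation $h\in\LL^1(0,t_1;H)$, and let $\Lambda,\varepsilon>0$. Consider
\[
	\dot y+Ty\ni k,\qquad k=\Lambda\frac{z-y}{\max\{\norm{z-y},\varepsilon\}},\qquad y(0)=\xi .
\]
The feedback $k$ is a Lipschitz function of $y$. Picard iteration and \eqref{contr} therefore provide a weak solution $y_\varepsilon$. Since $k$ is bounded, (iv) shows that this solution is strong, with $\norm{\dot y_\varepsilon}_{\LL^r}\leq C_r\norm k_{\LL^r}$.

Put $e=\norm{z-y_\varepsilon}$, so that $\norm k=\Lambda\min\{1,e/\varepsilon\}$. By monotonicity, $\dot e\leq\norm h-\norm k$ almost everywhere. The function
\[
	\Psi(e)=\int_0^e\big(\Lambda\min\{1,\sigma/\varepsilon\}\big)^{r-1}\dd\sigma
\]
satisfies $0\leq\Psi(e)\leq\Lambda^{r-1}e$ and $\ddt\Psi(e)\leq\norm k^{r-1}(\norm h-\norm k)$. Distinguishing whether or not $\norm k\geq2\norm h$, we also have
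\[
	\norm h\norm k^{r-1}\leq\tfrac12\norm k^r+\norm h\min\{2\norm h,\Lambda\}^{r-1}.
\]
Integration yields
\[
	\int\norm k^r\leq B:=2\Lambda^{r-1}\norm{z(0)-\xi}+2\int\norm h\min\{2\norm h,\Lambda\}^{r-1}.
\]
Consequently, $|\{\norm{z-y_\varepsilon}\geq\varepsilon\}|\leq\Lambda^{-r}B$ and $\int\norm{\dot y_\varepsilon}^r\leq C_r^rB$.

Along a sequence $\varepsilon\to0$, the functions $y_\varepsilon$ converge weakly in $W^{1,r}$ to some $y$ with $\int\norm{\dot y}^r\leq C_r^rB$. In particular, $y_\varepsilon(t)\rightharpoonup y(t)$ for every $t$. If $y(t)\neq z(t)$, then eventually $\norm{z(t)-y_\varepsilon(t)}\geq\varepsilon$. Fatou's lemma therefore gives $|\{y\neq z\}|\leq\Lambda^{-r}B$. As $\dot y=\dot z$ almost everywhere on $\{y=z\}$, Chebyshev's inequality implies
\begin{equation}\label{distr}
	|\{\norm{\dot z}>\Lambda\}|\leq(1+C_r^r)\Lambda^{-r}B .
\end{equation}
Since $B\leq2\Lambda^{r-1}(\norm{z(0)-\xi}+\norm h_{\LL^1})$, this proves (v).

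Now let $z(0)=\xi$, let $h$ be a step function, and let $1<s<r$. For $\sigma\geq0$,
\[
	\int_0^\infty\Lambda^{s-r-1}\sigma\min\{2\sigma,\Lambda\}^{r-1}\dd\Lambda
	=2^{s-1}\Big(\frac1{s-1}+\frac1{r-s}\Big)\sigma^s .
\]
Multiplying \eqref{distr} by $s\Lambda^{s-1}$ and integrating thus gives $\norm{\dot z}_{\LL^s}\leq C\norm h_{\LL^s}$. General $h\in\LL^s$ are treated by approximation, as in Proposition \ref{pr:large}.
\end{proof}

\section{The descent property and the converse}\label{sec4}

\subsection{Construction of the potential}
Every path solves \eqref{E} for some $h$, and so does each of its bi-Lipschitz reparametrizations. Optimizing the parametrization turns maximal regularity into an inequality between line integrals. We then define $\Phi$ as a minimal cost, as in Rockafellar's integration of cyclically monotone operators \cite{R} and Willems' construction of storage functions \cite{W}.

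\begin{proposition}\label{pr:descent}
If assertion (iv) of Theorem \ref{main} holds for $r=2$ with a constant $C\geq1$, then (vi) holds with $\theta=1-1/(2C^2)$.
\end{proposition}
\begin{proof}
We may assume that $c=0$. Define the cost of a path $(z,p)$ as
\[
	\int\big(\ip p{\dot z}+\theta\norm p\norm{\dot z}\big)\dd t .
\]

We claim that a path starting at $\xi$ has non-negative cost. For $\varepsilon>0$, make the bi-Lipschitz change of time $\mathrm ds=w\dd t$, where $w=(\norm{\dot z}+\varepsilon)/(\norm p+\varepsilon)$. In the new time, $z$ is a strong solution with the bounded perturbation $\dot z/w+p$. By (iv),
\[
	\int\frac{\norm{\dot z}^2}w\dd t\leq
	C^2\int\Big(\frac{\norm{\dot z}^2}w+2\ip p{\dot z}+w\norm p^2\Big)\dd t .
\]
As $\varepsilon\to0$, both $\norm{\dot z}^2/w$ and $w\norm p^2$ converge boundedly to $\norm p\norm{\dot z}$. Dividing the limiting inequality by $2C^2$ proves the claim.

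For $x\in\dom T$, let $\Phi(x)$ be the infimum of the costs of the paths from $\xi$ to $x$. Such paths exist: choose $q\in Tx$, and put
\[
	z(t)=(\id+T)^{-1}\big((1-t)\xi+t(x+q)\big),\qquad p(t)=(1-t)\xi+t(x+q)-z(t)
\]
for $t\in[0,1]$. Thus $0\leq\Phi<\infty$ and $\Phi(\xi)=0$.

Finally, let $(z,p)$ be any path and let $t<t'$. Its restriction to $[t,t']$ can be appended to any path from $\xi$ to $z(t)$. The reverse of this restriction can be appended to any path from $\xi$ to $z(t')$. Taking infima gives
\[
	\Big|\Phi(z(t'))-\Phi(z(t))-\int_t^{t'}\ip p{\dot z}\Big|\leq\theta\int_t^{t'}\norm p\norm{\dot z}.
\]
Hence $\Phi\circ z$ is Lipschitz continuous and satisfies \eqref{pseudo}.
\end{proof}

\subsection{Operators of rotation index one}
If $\kappa(T)=1$, then suitable rescalings of $T$ admit closed curves which are almost orbits.

\begin{lemma}\label{lm:rot}
Let $\kappa(T)=1$. There are $(\xi_k,c_k)\in G$, numbers $\varrho_k,\omega_k>0$, and unit vectors $u_k\in H_{\mathbb C}$ such that the following holds for
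\[
	T_k=\frac{T(\xi_k+\varrho_k\,\cdot\,)-c_k}{\varrho_k\omega_k},\qquad
	\gamma_k(t)=\re(\ee^{\ii t}u_k).
\]
We have $\norm{\gamma_k(0)}\geq1/2$, and the graph of $T_k$ contains a $2\pi$-periodic Lipschitz curve $(y_k,q_k)$ with
\begin{equation}\label{rot}
	\norm{y_k-\gamma_k}_{\LL^\infty}+\norm{q_k+\dot\gamma_k}_{\LL^\infty}
	+\norm{\dot y_k-\dot\gamma_k}_{\LL^2(0,2\pi)}\longrightarrow0 .
\end{equation}
If $T$ is cocoercive, then in addition $\omega_k\to0$.
\end{lemma}
\begin{proof}
We omit the index $k$. After exchanging two points if necessary, there is a sequence of triples with $[z],[p]\neq0$ and
\[
	\frac{\ip{[p]}{[z]}}{\norm{[p]}\norm{[z]}}\longrightarrow-\ii .
\]
Put $\varrho=\norm{[z]}$, $\omega=\norm{[p]}/\norm{[z]}$, $u=[z]/\varrho$ and $w=[p]/(\varrho\omega)$. Then $\norm{w+\ii u}\to0$ and $\re\ip wu\to0$. If $T$ is $\beta$-cocoercive, \eqref{pars} gives $\beta\omega\leq\re\ip wu$, which proves the last assertion.

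For the moment, define $T_k$ with the mean $(z_*,p_*)$ of the triple in place of $(\xi,c)$. Its graph contains the three points $(2\re(\zeta^ju),2\re(\zeta^jw))$. By \eqref{pars}, the monotonicity product of any two of them lies in $[0,18\re\ip wu]$. Lemma \ref{lm:avg} shows that all their convex combinations lie within a distance $o(1)$ of the graph of $T_k$, uniformly in the weights.

Equal weights give the point $(0,0)$. The weights $(1+\cos(t-2\pi j/3))/3$ give
\[
	\big(\re(\ee^{\ii t}u),\re(\ee^{\ii t}w)\big)=(\gamma(t),-\dot\gamma(t))+o(1).
\]
Translate the graph of $T_k$ by $o(1)$ so that it contains $(0,0)$. This amounts to replacing $(z_*,p_*)$ by a point $(\xi,c)\in G$. The curve $(\gamma,-\dot\gamma)$ remains uniformly within $o(1)$ of the graph.

Define $y=(\id+T_k)^{-1}(\gamma-\dot\gamma)$ and $q=\gamma-\dot\gamma-y$. This is a periodic Lipschitz curve in the graph of $T_k$. Since the resolvent is non-expansive, $e=y-\gamma$ tends to zero uniformly. So does $q+\dot\gamma=-e$.

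As $\ddot\gamma=-\gamma$, monotonicity gives
\[
	0\leq\ip{\dot y}{\dot q}=\ip{\dot\gamma+\dot e}{\gamma-\dot e}
\]
almost everywhere. We integrate over a period and then by parts, and find
\[
	\int_0^{2\pi}\norm{\dot e}^2\leq\int_0^{2\pi}\ip{\dot e}{\gamma-\dot\gamma}
	=-\int_0^{2\pi}\ip e{\dot\gamma+\gamma}\longrightarrow0 .
\]
This proves \eqref{rot}. Since $\norm{\gamma(0)}^2+\norm{\gamma(\pi/2)}^2=1$, a shift of time ensures that $\norm{\gamma(0)}\geq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{lm:res} and Propositions \ref{pr:large} and \ref{pr:small}, assertion (i) implies (iv) for every $r\in(1,\infty)$. It then implies (vi) by Proposition \ref{pr:descent}. If (iv) holds for one exponent, then (v) holds by Proposition \ref{pr:small}.

Assume (v), and let $z$ be as in (ii). Since the speed is non-increasing, it exceeds any $\Lambda<\norm{\dot z(t)}$ on all of $[0,t]$. Hence $t\norm{\dot z(t)}\leq C\norm{z(0)-\xi}$, which is (ii). Integrating (ii) over $[nt,(n+1)t]$ gives the inequality in (iii) with the constant $C/n$. Thus (iii) holds for large $n$. All these implications give the stated dependence of the constants.

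It remains to show that (iii) and (vi) fail when $\kappa(T)=1$. We use the objects of Lemma \ref{lm:rot}. Let $\tilde z_k$ solve $\dot{\tilde z}_k+T_k\tilde z_k\ni0$ with $\tilde z_k(0)=y_k(0)$. The curve $y_k$ solves the same inclusion with the perturbation $\dot y_k+q_k$, which tends to zero in $\LL^1$ on bounded intervals. By \eqref{contr}, $\tilde z_k-\gamma_k\to0$ uniformly on bounded intervals. Since $\gamma_k(n\pi)=(-1)^n\gamma_k(0)$, we obtain, for every $n$,
\begin{equation}\label{two}
	\frac{\norm{\tilde z_k((n+1)\pi)-\tilde z_k(n\pi)}}{\norm{\tilde z_k(0)}}\longrightarrow2 .
\end{equation}
The function $\xi_k+\varrho_k\tilde z_k(\omega_k\,\cdot\,)$ solves \eqref{E} with $c=c_k$ and $h=0$. Taking $t=\pi/\omega_k$ shows that (iii) fails.

Finally, suppose that (vi) holds. Integrate \eqref{pseudo}, with the potential belonging to $(\xi_k,c_k)$, along the closed path $(\xi_k+\varrho_ky_k,\ c_k+\varrho_k\omega_kq_k)$. This gives
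\[
	\Big|\int_0^{2\pi}\ip{q_k}{\dot y_k}\Big|\leq\theta\int_0^{2\pi}\norm{q_k}\norm{\dot y_k}.
\]
By \eqref{rot} and $\int_0^{2\pi}\norm{\dot\gamma_k}^2=\pi$, the limit of this inequality is $\pi\leq\theta\pi$, a contradiction.
\end{proof}

\section{Discrete methods}\label{sec5}
The weak type estimate allows us to treat a piecewise affine interpolation of the iterates as a perturbed solution.

\begin{proof}[Proof of Theorem \ref{ritt}]
The operator $T=\id-F$ is $\beta$-cocoercive for some $\beta>1/2$, and hence maximally monotone. The fixed points $\xi$ of $F+c$ are the solutions of $T\xi=c$. Put $p_n=Tz_n-c=z_n-z_{n+1}$, and define
\[
	z(n+s)=z_n-sp_n,\qquad h(n+s)=Tz(n+s)-Tz_n,\qquad0\leq s<1 .
\]
Then $z$ is a strong solution of \eqref{E}.

Let $d_n=\ip{p_n-p_{n+1}}{p_n}$. Cocoercivity gives $d_n\geq\beta\norm{p_{n+1}-p_n}^2$, and hence
\[
	\norm{p_n}^2-\norm{p_{n+1}}^2=2d_n-\norm{p_{n+1}-p_n}^2\geq(2-1/\beta)d_n\geq0 .
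\]
By cocoercivity again, and by monotonicity along the segment $[z_n,z_{n+1}]$,
\[
	\beta\norm{h(n+s)}^2\leq-s\ip{h(n+s)}{p_n}\leq d_n .
\]
Summation and the Cauchy--Schwarz inequality therefore yield
\begin{equation}\label{hsmall}
	\int_m^{m+n}\norm h\leq\Big(\frac n{2\beta-1}\Big)^{1/2}\norm{p_m},\quad\forall m,n\geq0 .
\end{equation}
Moreover, $\norm{z_{n+1}-\xi}^2\leq\norm{z_n-\xi}^2-(2\beta-1)\norm{p_n}^2$. Thus
\begin{equation}\label{fejer}
	\norm{z_m-\xi}\leq\norm{z_0-\xi},\qquad(2\beta-1)(m+1)\norm{p_m}^2\leq\norm{z_0-\xi}^2 .
\end{equation}

Suppose that $\kappa(T)<1$. On $[m,2m]$ we have $\norm{\dot z}\geq\norm{p_{2m}}$. Theorem \ref{main}(v), together with \eqref{hsmall} and \eqref{fejer}, gives
\[
	m\norm{p_{2m}}\leq C\Big(1+\frac1{2\beta-1}\Big)\norm{z_0-\xi}.
\]
As $\norm{p_n}$ is non-increasing, the asserted estimate follows for $n\geq2$. For $n\leq1$, it follows from \eqref{fejer}.

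Suppose now that $\kappa(T)=1$. With the notation of Lemma \ref{lm:rot}, take $(\xi,c)=(\xi_k,c_k)$ and $z_0=\xi_k+\varrho_ky_k(0)$. Then $p_0=\varrho_k\omega_kq_k(0)$. The function
\[
	\tilde z_k(t)=\big(z(t/\omega_k)-\xi_k\big)/\varrho_k
\]
is a perturbed solution for $T_k$. By \eqref{hsmall}, the $\LL^1(0,t)$ norm of its perturbation is at most
\[
	\Big(\frac{t/\omega_k+1}{2\beta-1}\Big)^{1/2}\omega_k\norm{q_k(0)} .
\]
This tends to zero because $\omega_k\to0$. As in the proof of Theorem \ref{main}, we obtain \eqref{two}. On the other hand, the asserted estimate would imply $\norm{\dot{\tilde z}_k(t)}\leq C\norm{\tilde z_k(0)}/t$. The quotient in \eqref{two} would then be at most $C/n$, which is impossible for $n>C/2$.
\end{proof}

The potential $\Phi$ also controls the explicit Euler method, although $\id-\tau T$ need not be non-expansive.

\begin{corollary}
Let $T:H\to H$ be monotone and $\ell$-Lipschitz continuous, with a zero and with $\kappa(T)<1$. Let $\theta$ be as in Theorem \ref{main}(vi), and let $\tau>0$ satisfy $\ell\tau<1-\theta$. Then the iterates $z_{n+1}=z_n-\tau Tz_n$ converge weakly to a zero of $T$.
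\end{corollary}
\begin{proof}
Integrating \eqref{pseudo}, with $c=0$, along the segment from $z_n$ to $z_{n+1}$ gives
\[
	\Phi(z_{n+1})\leq\Phi(z_n)-\tau(1-\theta-\ell\tau)\norm{Tz_n}^2 .
\]
Since $\Phi\geq0$, the series $\sum_n\norm{Tz_n}^2$ converges. For every zero $\xi$, we have $\norm{z_{n+1}-\xi}^2\leq\norm{z_n-\xi}^2+\tau^2\norm{Tz_n}^2$, so $\norm{z_n-\xi}$ converges. As $Tz_n\to0$, every weak cluster point is a zero by maximal monotonicity. Opial's lemma \cite{O} completes the proof.
\end{proof}

\section{Linearly constrained convex minimization}\label{sec6}
We return to problem \eqref{P}. Condition \eqref{R} holds with $K=\norm A/\alpha$ when $f$ is $\alpha$-strongly convex. It also holds without strong convexity, for example when $f(x)=\ip{Bx}x/2$ with $B$ bounded, self-adjoint and non-negative, and $\norm{Ax}\leq K\norm{Bx}$. The choice $B=(A^*A)^{1/2}$ corresponds to the structurally damped elastic systems studied by Chen and Triggiani \cite{CT}.

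\begin{theorem}\label{th:AH}
Let $f$ be proper, convex and lower semi-continuous, let $A$ be bounded and linear, and assume \eqref{R}. Then the operator \eqref{TAH} satisfies \eqref{res} with $\delta=\delta_0(1+K)^{-2}$, where $\delta_0>0$ is an absolute constant. In particular, it has all the properties in Theorem \ref{main}.
\end{theorem}
\begin{proof}
Consider a triple with $z_j=(x_j,\lambda_j)$ and $p_j=(g_j+A^*\lambda_j,\,b-Ax_j)$, where $g_j\in\partial f(x_j)$. We may assume that $\omega\neq0$ and $[z]\neq0$. Exchanging two points, we may assume that $\omega>0$.

The constant $K$ is unchanged if we divide $f,A,b$ by $\omega$. It is also unchanged if we replace $f$ by $\varrho^{-2}f(\varrho\,\cdot\,)$ and $b$ by $b/\varrho$, for $\varrho>0$. We may thus assume that $\omega=1$ and $\norm{[x]}^2+\norm{[\lambda]}^2=1$. Put
\[
	e=[p]+\ii[z]=\big([g]+A^*[\lambda]+\ii[x],\ -A[x]+\ii[\lambda]\big),\qquad\varepsilon=\norm e .
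\]
We must bound $\varepsilon$ from below, and may suppose that $\varepsilon\leq1$.

First, $\re\ip{[g]}{[x]}=\re\ip e{[z]}\leq\varepsilon$. By \eqref{pars}, and by \eqref{sector} for $\partial f$, it follows that
\begin{equation}\label{flat}
	\ip{g_j-g_k}{x_j-x_k}\leq18\varepsilon,\qquad|\ip{[g]}{[x]}|\leq2\varepsilon .
\end{equation}
Next, pairing $e$ with $([x],-[\lambda])$ gives the three-point form of the Lagrangian identity \eqref{lagid}:
\[
	\im\ip e{([x],-[\lambda])}-\im\ip{[g]}{[x]}=\norm{[x]}^2-\norm{[\lambda]}^2 .
\]
The left-hand side has modulus at most $3\varepsilon$. Hence
\begin{equation}\label{equi}
	\norm{[x]}^2\geq(1-3\varepsilon)/2 .
\end{equation}

We now use \eqref{R} to bound $[x]$ from above. Let $g_*$ be the mean of the $g_j$, and define
\[
	y_k=(\id+\partial f)^{-1}(x_k+g_*),\qquad s_k=y_k-x_k,
\]
so that $g_*-s_k\in\partial f(y_k)$. Apply \eqref{angle}, with $a=1$, to the points $(x_j,g_j)$, $(x_k,g_k)$ and $(y_k,g_*-s_k)$ of the graph of $\partial f$. By \eqref{flat},
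\[
	\ip{g_j-g_*}{s_k}+\norm{s_k}^2\leq18\varepsilon,\quad\forall j,k .
\]
For fixed $k$, the three inner products on the left sum to zero. Therefore $\norm{s_k}^2\leq18\varepsilon$ and $|\ip{g_j-g_*}{s_k}|\leq36\varepsilon$. It follows that
\[
	\norm{[s]}\leq\sqrt{18\varepsilon},\qquad
	|\ip{[g]}{[y]}|\leq|\ip{[g]}{[x]}|+|\ip{[g]}{[s]}|\leq38\varepsilon .
\]
Moreover, \eqref{R} and \eqref{pars} give $\norm{A[y]}\leq K\norm{[s]}$.

Pair the first component of $e$ with $[y]=[x]+[s]$. Using the preceding bounds, we get
\begin{align*}
	\norm{[x]}^2&\leq|\ip{[x]}{[y]}|+\norm{[s]}\\
	&\leq\varepsilon(1+\norm{[s]})+38\varepsilon+(1+K)\norm{[s]}
	\leq C(1+K)\sqrt\varepsilon,
\end{align*}
with an absolute constant $C$. Together with \eqref{equi}, this gives $\varepsilon\geq\delta_0(1+K)^{-2}$.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{th:AH}, let $(\bar x,\bar\lambda)$ be a saddle point of $L$, and let $(x,\lambda)$ be a solution of \eqref{AH} with $x(0)\in\dom\partial f$. Put $d=\norm{(x(0),\lambda(0))-(\bar x,\bar\lambda)}$. Then, with $C$ depending only on $K$,
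\[
	\norm{(\dot x(t),\dot\lambda(t))}\leq\frac{Cd}t,\qquad
	L(x(t),\bar\lambda)-L(\bar x,\lambda(t))\leq\frac{Cd^2}t,\quad\forall t>0 .
\]
\end{corollary}
\begin{proof}
The first estimate is Theorem \ref{main}(ii). Write $z=(x,\lambda)$ and $\bar z=(\bar x,\bar\lambda)$. By the subgradient inequality, the gap is at most $\ip{-\dot z(t)}{z(t)-\bar z}$. Since $\norm{z(t)-\bar z}\leq d$, the second estimate follows.
\end{proof}

In particular, under the hypotheses of \cite[Theorem 3.1]{N}, both estimates $o(1/\sqrt t)$ of that theorem improve to $\OO(1/t)$.

\begin{remark}\label{rm:notangle}
If $f$ is differentiable and $A\neq0$, the operator \eqref{TAH} is not angle-bounded. Indeed, take $z_0=(x,\lambda)$ and $z_1=(x,0)$ with $A^*\lambda\neq0$. The right-hand side of \eqref{angle} then vanishes. So \eqref{angle} would give $\ip{Tz_0-p_2}{z_1-z_2}\geq0$ for all $(z_2,p_2)\in G$. By maximality, $Tz_0=Tz_1$, which is false. The class described by Theorem \ref{main} is therefore strictly larger than the angle-bounded class.
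\end{remark}

\begin{remark}
For $Y=X$ and $A=\id$, the operator \eqref{TAH} has $\kappa(T)<1$ if and only if $f$ is strongly convex. Sufficiency follows from Theorem \ref{th:AH}.

Conversely, suppose that $f$ is not strongly convex, and let $\varepsilon>0$. There are $g\in\partial f(x)$ and $g'\in\partial f(x')$ such that $v=(x-x')/4$ is non-zero and $\ip{g-g'}{x-x'}\leq\varepsilon^2\norm v^2$. Then $g$ is an $\varepsilon^2\norm v^2$-subgradient of $f$ at every point of the segment $[x,x']$. By the Br\o ndsted--Rockafellar theorem \cite{BR}, there are $g_j\in\partial f(x_j)$ with
\[
	\norm{g_j-g}\leq\varepsilon\norm v,\qquad
	\norm{x_j-(x+x')/2-2\cos(2\pi j/3)v}\leq\varepsilon\norm v .
\]
Take $\lambda_j=2\sin(2\pi j/3)v$. The resulting triple satisfies $\norm{[z]}\geq\norm v$ and $\norm{[p]+\ii[z]}\leq3\varepsilon\norm v$. Hence \eqref{res} fails for every $\delta>0$, and $\kappa(T)=1$.
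\end{remark}

\end{document}
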